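# Gene selection at network-determined rates in high-dimensional instrumental variable regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao et al. (2019) proved sign consistency and an $L_\infty$ bound of order $\kappa^{-1}\{r\log(pq)/n\}^{1/2}$ for graph-constrained instrumental variable regression with $p$ genes and $q$ variants. Here $r$ is the first-stage sparsity and $\kappa$ is a restricted eigenvalue. Under their graphical irrepresentable condition and $L_1$ bounds, we remove the factor $\sqrt r/\kappa$, together with the two assumptions behind it. We then construct a convex-programming estimator whose error is governed by a modulus of continuity of the network. It applies to every signed, weighted network, given bounds on the sparsity $s$ and the graph Laplacian of the gene effects. The guarantee requires an $L_1$-bounded first stage, bounded fourth moments of the genotypes, $n\gtrsim s^2\log(pq)$, and a Gram matrix of genetic components close to a matrix with bounded inverse in the row-sum norm. For nondegenerate Gaussian errors, bounded sparse eigenvalues and polynomially small failure probability, the $L_\infty$ rate is minimax up to constants that do not depend on the network. For complete modules of $m\le s$ genes with sufficiently smooth effects, the selection threshold falls by a factor of order $\sqrt m$.

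**Keywords:** gene network; gene selection; instrumental variable regression; minimax rate; obstacle problem

## 1 | INTRODUCTION

Genetical genomics studies record genotypes, gene expression and a trait on the same individuals. Unmeasured exposures can influence both expression and the trait, so a direct regression may select the wrong genes. Genetic variants can serve as instrumental variables (IVs) against this confounding. Pathway databases supply a second kind of information, since linked genes may have similar effects. We ask how much this second source can improve selection.

Lin et al. (2015) established selection consistency for a two-stage LASSO with many genes and variants. Further estimation and inference results are due to Zhu (2018), Gold et al. (2020) and Gautier and Rose (2011). Belloni et al. (2022) obtained simultaneous intervals with width of order $(\log p/n)^{1/2}$ when each regressor has a sparse orthogonalized instrument. These results do not use a network.

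For exogenous covariates, Li and Li (2008) introduced a Laplacian penalty, and Huang et al. (2011) proved an oracle property for a concave version. Zhao and Shojaie (2016) showed that an informative graph can increase the power of coordinatewise tests. Li et al. (2020) and Wang and Loh (2020) analyzed penalties of total variation type. Kirichenko and van Zanten (2018) derived minimax squared-error rates under a growth condition on the Laplacian spectrum.

The closest work is Gao et al. (2019), who combined the Laplacian penalty with the two-stage LASSO. Their Theorem 1 has the same rate as that of Lin et al. (2015). The network enters through a conditioning constant and the irrepresentable condition, but it does not average the noise in the bound.

We prove three results. Theorem 1 gives gene-specific error bounds and sign recovery for a new estimator, at a rate determined by the network. It assumes an invertibility and sample size condition, (C3), in place of irrepresentability. Theorem 2 strengthens the theorem of Gao et al. for their own estimator. Under minimum signal and sample size conditions, it also gives the network rate after refitting. Theorem 3 is a Gaussian lower bound for every gene in every network. It matches the $L_\infty$ bound of Theorem 1 under the conditions of Corollary 1.

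The main tool is a truncation lemma valid on every signed graph. It replaces a vector by a nearby sparse vector while at most tripling the bound on its Laplacian. This allows convex duality to be used on a sparse, nonconvex parameter class.

Section 2 gives the methods and theorems, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 | STATISTICAL METHODS AND ESTIMATION

### 2.1 | Motivation and the model

For a matrix, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ denote the largest absolute column sum, row sum and entry. The model is

$$Y=X\beta+\eta,\qquad X=G\Gamma+\epsilon,$$

where $X$ is $n\times p$ and $G$ is a fixed $n\times q$ matrix. Their rows are $X_i^T,G_i^T$ and their columns are $X^j,G^l$. We normalize so that $\|G^l\|_2^2\le n$, and put

$$C=(G\Gamma)^TG\Gamma/n,\qquad B^2=\max_l n^{-1}\sum_iG_{il}^4 .$$

Genotypes coded in $[-1,1]$ have $B\le1$.

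The rows $(\epsilon_i,\eta_i)$ are independent, with $Ee^{u\epsilon_{ij}}\le e^{u^2\sigma_j^2/2}$ and $Ee^{u\eta_i}\le e^{u^2\sigma^2/2}$ for all real $u$, where $\sigma>0$. Dependence within a row is arbitrary. Write $\sigma_{\max}=\max_j\sigma_j$. Throughout, we assume $\|\Gamma\|_1\le M_1$, but $\Gamma$ need not be sparse.

The network has real edge weights $w_{jh}$. Its Laplacian is the symmetric matrix $L$ defined by

$$x^TLx=\sum_{j\sim h}|w_{jh}|\{x_j-\operatorname{sign}(w_{jh})x_h\}^2. \tag{1}$$

For an integer $1\le s\le p$ and a number $C_L>0$, we assume that $\beta$ belongs to

$$\mathcal B=\{x\in\mathbb R^p:|\operatorname{supp}(x)|\le s,\ \|Lx\|_\infty\le C_L\}.$$

Gao et al. impose the same Laplacian constraint. Let $S=\operatorname{supp}(\beta)$ and $b_0=\min_{j\in S}|\beta_j|$. All these quantities may depend on $n$. For a failure probability $\delta\in(0,1)$, define

$$\ell_n=\sqrt{\frac{2\log(12pq/\delta)}n},\qquad \tau=(2\sigma_{\max}+BM_1)\ell_n,\qquad \nu=\sigma\sqrt{\frac{8\log(8p/\delta)}n}.$$

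### 2.2 | Estimation of genetic effects

Gao et al. form $\hat X=G\hat\Gamma$ and estimate $\beta$ through

$$\hat\Gamma_j\in\arg\min_g\Big\{\frac1{2n}\|X^j-Gg\|_2^2+\lambda_j\|g\|_1\Big\},$$

$$\hat\beta\in\arg\min_b\Big\{\frac1{2n}\|Y-\hat Xb\|_2^2+\mu_1\|b\|_1+\mu_2b^TLb\Big\}. \tag{2}$$

Our estimator uses the genetic effects only through cross-moments. Assign the individuals to folds $I_1,I_2$ by independent fair coins, and set

$$Q_a=\frac2n\sum_{i\in I_a}X_iG_i^T,\qquad a=1,2.$$

As in split-sample IV estimation (Angrist and Krueger, 1995), an instrument built on one fold is evaluated on the other. This prevents an overfitting bias, which averaging over a network need not remove.

### 2.3 | Network-constrained instruments

Fix $\gamma\in(0,1/4]$ and a candidate set $T$ of genes, which may contain all $p$ genes. Let $e_j$ be the $j$th coordinate vector.

**Step 1.** For $j\in T$ and $a=1,2$, let $(\omega_{ja},v_{ja})\in\mathbb R^q\times\mathbb R^p$ solve

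$$\min_{\omega,v}\Big\{\frac{\nu\|G\omega\|_2}{\sqrt n}+C_L\|v\|_1\Big\}\quad\text{subject to}\quad\|(Q_a\omega+Lv-e_j)_T\|_\infty+2\tau\|\omega\|_1\le\frac\gamma s. \tag{3}$$

Let $c_j$ be the average of the two optimal values, and let $c_*=\max_{j\in T}c_j$. Define

$$U_j(b)=\sum_{a=1}^2\Big\{\frac1n\sum_{i\notin I_a}(G_i^T\omega_{ja})(Y_i-X_i^Tb)-\frac12v_{ja}^TLb\Big\}.$$

**Step 2.** Let $\bar b$ minimize $\|b\|_1$ subject to $\operatorname{supp}(b)\subset T$ and $\max_{j\in T}|U_j(b)|\le c_*$.

**Step 3.** For $j\in T$, set

$$z_j=\bar b_j+U_j(\bar b),\qquad t_j=c_j+8\gamma c_*,\qquad\tilde\beta_j=\operatorname{sign}(z_j)(|z_j|-t_j)_+ .$$

Set $\tilde\beta_j=0$ outside $T$. Ties are broken by a fixed rule. If a program is infeasible, its solution and $\tilde\beta$ are set to zero.

The procedure consists of $2|T|$ second-order cone programs and one linear program. Program (3) expresses $\beta_j$ approximately as a part measured by an instrument plus a part bounded by the network constraint. It builds on the debiasing program of Javanmard and Montanari (2014), the tailored instruments of Belloni et al. (2022), and the allowance for matrix error of Rosenbaum and Tsybakov (2010). Its balance of worst-case bias and noise follows Donoho (1994), Juditsky and Nemirovski (2011) and Armstrong et al. (2020). Step 2 is a Dantzig selector, analyzed as in Lounici (2008).

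### 2.4 | Theoretical results

For $u>0$, define the moduli of continuity

$$\psi_j(u)=\max\{x_j:x\in\mathcal B,\ \|x\|_2\le u\},\qquad\psi(u)=\max_j\psi_j(u).$$

They depend only on the network, $s$ and $C_L$, and the estimator does not need to compute them. They are nondecreasing in $u$. Since $\mathcal B$ is closed under multiplication by numbers in $[-1,1]$,

$$0<\psi_j(u)\le u,\qquad\psi_j(Ku)\le K\psi_j(u)\quad(K\ge1). \tag{4}$$

Condition (C1) of Gao et al. is a restricted eigenvalue condition on $G$, and we never use it. We use either their condition (C2) or an alternative, (C3).

**(C2)** For $H=C+2\mu_2L$, the block $H_{SS}$ is invertible and $\|H_{S^cS}H_{SS}^{-1}\|_\infty\le1-\alpha$ for some $\alpha\in(0,1)$. Write $\phi=\|H_{SS}^{-1}\|_\infty$.

**(C3)** There are a symmetric matrix $C_0$ and a number $\mu\ge0$ such that $(C_0+2\mu L)_{TT}$ is invertible and

$$4s\Phi(d+3M_1\tau)\le\gamma,$$

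where $\Phi=\|\{(C_0+2\mu L)_{TT}\}^{-1}\|_\infty$ and $d=\|(C-C_0)_{TT}\|_{\max}$.

*Remark 1.* The estimator does not use $C_0$, $\mu$ or $\Phi$. If the genotype rows are independent draws from $[-1,1]^q$, one may take $C_0=EC$. Hoeffding's inequality then gives $d\le M_1^2\{2\log(2p^2/\delta)/n\}^{1/2}$ with probability at least $1-\delta$. For bounded $M_1$ and $\sigma_{\max}$, the inequality in (C3) therefore holds when $n\gtrsim\gamma^{-2}\Phi^2s^2\log(pq/\delta)$. Taking $\mu>0$ permits a singular $C_0$, as when linked genes have identical genetic components.

**Theorem 1.** *Let $\beta\in\mathcal B$, and let $T\supset S$ be a nonrandom set satisfying (C3). Put*

$$\nu_\Phi=\sqrt\Phi\,\nu,\qquad E_j=7\psi_j(\nu_\Phi)+3\nu_\Phi/\sqrt s+8\Phi\mu C_L .$$

*With probability at least $1-\delta$, every $\tilde\beta_j$ lies between $0$ and $\beta_j$, and*

$$|\tilde\beta_j-\beta_j|\le2E_j+16\gamma\max_{h\in T}E_h\qquad(j\in T), \tag{5}$$

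$$\|\tilde\beta-\beta\|_\infty\le60\,\psi(\nu_\Phi)+48\,\Phi\mu C_L. \tag{6}$$

*On this event, no null gene is selected, and every gene whose absolute effect exceeds either bound is selected with the correct sign. In particular, $\operatorname{sign}(\tilde\beta)=\operatorname{sign}(\beta)$ if $b_0$ exceeds the right side of (6).*

The next theorem uses the irrepresentable condition instead, so that invertibility is needed only on $S$.

**Theorem 2.** *Let $0\ne\beta\in\mathcal B$ satisfy $\|\beta\|_1\le M_2$, and assume (C2). Choose $\lambda_j>0$ with $\lambda_j\ge2\sigma_j\ell_n$, put $\lambda=\max_j\lambda_j$, and suppose*

$$\mu_1\ge\frac2\alpha\{3M_1(\sigma\ell_n+9M_2\lambda)+2\mu_2C_L\}. \tag{7}$$

*(a) With probability at least $1-\delta$, every solution of (2) satisfies*

$$\operatorname{supp}(\hat\beta)\subset S,\qquad\|\hat\beta-\beta\|_\infty\le\tfrac32\phi\mu_1 .$$

*On this event, $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$ if $b_0>\frac32\phi\mu_1$.*

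*(b) Suppose also that $b_0>\frac32\phi\mu_1$ and $12s\phi M_1\tau\le\gamma$. Compute $\tilde\beta$ with $T=\operatorname{supp}(\hat\beta)$, and replace each zero coordinate $\tilde\beta_j$ by $\hat\beta_j/2$. With probability at least $1-2\delta$,*

$$\operatorname{sign}(\tilde\beta)=\operatorname{sign}(\beta),\qquad\|\tilde\beta-\beta\|_\infty\le60\,\psi(\sqrt\phi\,\nu)+48\,\phi\mu_2C_L .$$

*Remark 2.* Gao et al. take $\mu_1$ of order $\kappa^{-1}\{r\log(pq)/n\}^{1/2}$ and require $n\gtrsim\phi^2r^2s^2\kappa^{-4}\log(pq)$. Part (a) allows $\mu_1$ of order $\{\log(pq)/n\}^{1/2}$, and needs no separate sample size condition or bound on $B$.

Their tuning is also covered. The choice $\lambda_j=K\sigma_j\{\log(pq)/n\}^{1/2}$ corresponds to $\delta=12(pq)^{1-K^2/8}$. Their restriction on $\mu_2$ implies $\mu_2C_L\le13\alpha\mu_1/60$. Since $\kappa\le1\le r$, condition (7) holds once the constant in their $\mu_1$ is large enough in terms of $\alpha$ and $K$.

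**Theorem 3.** *Fix $G$, $\Gamma$ and the network. Suppose the error rows are $N(0,\Sigma)$ with $\Sigma$ positive definite. Put $\Sigma_{11}=\operatorname{cov}(\epsilon_i)$ and $\sigma_*^2=\operatorname{var}(\eta_i\mid\epsilon_i)$. Assume $x^T(C+\Sigma_{11})x\le\Lambda\|x\|_2^2$ for all $s$-sparse $x$. For $\delta<1/4$, let*

$$\nu_0=\sigma_*\sqrt{\frac{\log\{1/(4\delta)\}}{n\Lambda}}.$$

*The following hold for every gene $j$, even if $\Gamma$ and $\Sigma$ are known.*

*(a) For every estimator $b$, some $\beta\in\mathcal B$ satisfies $P_\beta\{|b_j-\beta_j|\ge\psi_j(\nu_0)/2\}>\delta$.*

*(b) A rule that selects $j$ with probability at most $\delta$ under $\beta=0$ misses $j$ with probability greater than $\delta$ under some $\beta\in\mathcal B$ with $\beta_j=\psi_j(\nu_0)$.*

**Corollary 1.** *Assume the conditions of Theorem 3, and (C3) with $T=\{1,\dots,p\}$ and $\mu=0$. Let $\delta\le\min(1/8,p^{-c})$ for some $c>0$. Let $\mathcal R_\delta$ be the infimum of the $L_\infty$ error bounds that an estimator can guarantee with probability $1-\delta$ uniformly over $\mathcal B$. Then*

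$$\tfrac12\psi(\nu_0)\le\mathcal R_\delta\le60K\psi(\nu_0),\qquad K=\max\Big\{1,\frac\sigma{\sigma_*}\sqrt{24(2+1/c)\Phi\Lambda}\Big\},$$

*and $\tilde\beta$ attains the upper bound. The coordinatewise bound (5) is at most $180K\psi_j(\nu_0)$ for every gene with $\psi_j(\nu_\Phi)\ge(\gamma+s^{-1/2})\nu_\Phi$.*

Polynomially small failure probability is also the regime of the theorem of Gao et al. The corollary places no condition on the degrees, weights, signs or spectrum of the network.

## 3 | EXAMPLES

**Modules.** An isolated gene has $\psi_j(u)=u$. Suppose instead that the component of $j$ is a complete graph on $m\le s$ genes with unit weights. Then $(Lx)_j=m(x_j-\bar x)$, where $\bar x$ is the mean over the component, and $|\bar x|\le\|x\|_2/\sqrt m$. Vectors constant on the component give the lower bound in

$$u/\sqrt m\le\psi_j(u)\le u/\sqrt m+C_L/m .$$

Suppose all components have this form and $C_L\le\nu\sqrt m$. Under Corollary 1, with $\delta=1/p$ and bounded $\Phi$, $\Lambda$ and $\sigma/\sigma_*$, the smallest $b_0$ that permits sign recovery has exact order

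$$\sigma\sqrt{\frac{\log p}{nm}}. \tag{8}$$

Necessity follows from the proof of Theorem 3, with $x$ equal to $\nu_0/\sqrt m$ on one module.

**The penalty in (2) does not attain (8).** Consider the same network with $m\le\sqrt p$ and an error-free first stage, so that $\hat X=X=G\Gamma$. Let $X^TX=nI$ and $\eta\sim N(0,\sigma^2I)$. Let $\beta$ equal $b_0$ on one module and zero elsewhere.

Criterion (2) separates over modules. Its solution vanishes on a module exactly when $|(X^j)^TY|/n\le\mu_1$ throughout that module. Correct selection therefore requires the largest of these statistics on $S$ to exceed the largest on $S^c$. The former is at most $b_0+\sigma\{\sqrt{\log p}+O_P(1)\}/\sqrt n$, and the latter is $\sigma\{\sqrt{2\log p}+o_P(1)\}/\sqrt n$. If $b_0\le0.4\,\sigma(\log p/n)^{1/2}$, all choices of $\mu_1,\mu_2$ fail with probability tending to one as $p\to\infty$.

**A cycle.** Take unit weights and an integer $1\le m\le s/2$. For $x\in\mathcal B$ we have $|x_{j+h}+x_{j-h}-2x_j|\le h^2C_L$. Averaging over $|h|<m$ gives

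$$\psi_j(u)\le u/\sqrt m+C_Lm^2/2.$$

A multiple of the vector $x_{j+h}=\cos^2\{\pi h/(2m)\}\mathbf 1(|h|<m)$ gives $\psi_j(u)\ge\min\{u/\sqrt{2m},C_Lm^2/5\}$. Hence $\psi(u)\asymp u^{4/5}C_L^{1/5}$ whenever $us^{-5/2}\le C_L\le u$.

**Unidentified contrasts.** The last term of (6) cannot be deleted in general. Take $p=s=2$, one unit edge, $X^1=X^2$ and $C_{11}=1$. Then $C_0=C$ and $\mu=1/2$ give $\Phi=1/2$. The vectors $\pm(C_L/2,-C_L/2)^T$ belong to $\mathcal B$ and produce identical data. An error of $C_L/2=2\Phi\mu C_L$ is therefore unavoidable at every sample size.

## 4 | DISCUSSION

Under the conditions of Corollary 1, the function $\psi$ determines how much a network can reduce the $L_\infty$ error. That reduction is achievable with endogenous expression and an unknown, dense first stage.

The results have several limits. The estimator requires valid upper bounds $s$, $C_L$, $M_1$, $\sigma$ and $\sigma_{\max}$, and an understated $C_L$ can cause false selections. The network helps only when effects are smooth relative to the noise, since $\psi_j(u)=u$ whenever $C_L\ge uL_{jj}$. For fixed $\delta$, our upper and lower bounds can differ by a factor of order $\sqrt{\log p}$. We do not claim that the sample size in (C3) is necessary, or that (6) is optimal for every design when $\mu>0$. Finally, Theorem 2(b) improves estimation after selection, whereas the selection threshold (8) is obtained from Theorem 1.

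## APPENDIX: PROOFS

### A.1 | Two lemmas on signed networks

The first lemma uses an obstacle problem. Related support estimates appear in Brezis (1974), in the divisible sandpile of Levine and Peres (2009), and in the graph decomposition of Wang (2026). We prove the form needed here directly.

**Lemma 1.** *Let $x\in\mathbb R^p$ and $A\subset\{1,\dots,p\}$. Suppose $t\ge0$ and $\theta>0$ satisfy $|x_h|\le t$ for $h\notin A$ and $\|Lx\|_\infty\le\theta$. Then some $y\in\mathbb R^p$ satisfies*

$$\|y-x\|_\infty\le t,\qquad\|Ly\|_\infty\le3\theta,\qquad|\operatorname{supp}(y)\setminus A|\le|A|.$$

*Proof.* Consider the convex function

$$F(f)=\tfrac12f^TLf+2\theta\sum_{h\notin A}|x_h+f_h|.$$

Clipping to $[-t,t]$ is odd and 1-Lipschitz, and it fixes $-x_h$ for $h\notin A$. Clipping all coordinates of $f$ therefore increases neither an edge term in (1) nor a term $|x_h+f_h|$ with $h\notin A$. A minimizer $f$ over $[-t,t]^p$ is thus a global minimizer.

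Put $y=x+f$. The optimality conditions give $(Lf)_h=0$ on $A$ and $|(Lf)_h|\le2\theta$ off $A$, with $(Lf)_h=-2\theta\operatorname{sign}(y_h)$ on $\operatorname{supp}(y)\setminus A$. This proves the first two claims. It also gives

$$\operatorname{sign}(y)^TLy\le\theta|A|-\theta|\operatorname{supp}(y)\setminus A|.$$

Writing $\varsigma_{jh}=\operatorname{sign}(w_{jh})$, the left side equals

$$\sum_{j\sim h}|w_{jh}|\{\operatorname{sign}(y_j)-\operatorname{sign}(\varsigma_{jh}y_h)\}(y_j-\varsigma_{jh}y_h).$$

Each term is nonnegative because the sign function is nondecreasing. The third claim follows. ∎

**Lemma 2.** *For every $j$ and $u>0$, there are $k,v\in\mathbb R^p$ with $e_j=k+Lv$ and*

$$\|k\|_1\le4,\qquad u\|k\|_2\le4\psi_j(u)+u\sqrt{2/s},\qquad C_L\|v\|_1\le3\psi_j(u). \tag{9}$$

*Proof.* The vectors $k+Lv$ with $(k,v)$ satisfying (9) form a compact convex set. By the separation theorem, it suffices to find, for each $x\in\mathbb R^p$, such a pair with $x_j\le(k+Lv)^Tx$.

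Put $\rho=\psi_j(u)/u$ and $m=1+\lfloor\min(\rho^{-2},s/2)\rfloor$. Then

$$m\le p,\qquad2(m-1)\le s,\qquad\rho\sqrt{m-1}\le1,\qquad m^{-1/2}\le\rho+\sqrt{2/s}.$$

Let $A$ index the $m-1$ largest absolute coordinates of $x$, and let $t$ be the $m$th largest absolute value. Apply Lemma 1 with any $\theta>\|Lx\|_\infty$. The resulting $y$ is $s$-sparse, with $|y_h|\le2|x_h|$ on $A$ and $|y_h|\le2t$ off $A$. Thus

$$\|y\|_2^2\le4\|x_A\|_2^2+4|A|t^2\le8\|x_A\|_2^2.$$

Rescaling $y$ in the definition of $\psi_j$ gives $y_j\le\psi_j(u)\max\{\|y\|_2/u,\|Ly\|_\infty/C_L\}$. Using $x_j\le t+y_j$ and letting $\theta\downarrow\|Lx\|_\infty$, we obtain

$$x_j\le t+3\rho\|x_A\|_2+\frac{3\psi_j(u)}{C_L}\|Lx\|_\infty. \tag{10}$$

Let $k'$ equal $\operatorname{sign}(x_h)/m$ on the $m$ largest absolute coordinates and zero elsewhere. Let $k''$ equal $3\rho x_A/\|x_A\|_2$ on $A$ and zero elsewhere, with $k''=0$ if $\|x_A\|_2=0$. Then $k=k'+k''$ satisfies

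$$\|k\|_1\le1+3\rho\sqrt{m-1}\le4,\qquad\|k\|_2\le4\rho+\sqrt{2/s},\qquad k^Tx\ge t+3\rho\|x_A\|_2 .$$

Finally, choose $v$ with $\|v\|_1=3\psi_j(u)/C_L$ and $v^TLx=\|v\|_1\|Lx\|_\infty$. By (10), this pair has the required property. ∎

### A.2 | Proof of Theorem 1

*Concentration.* Put $Q=\Gamma^TG^TG/n$, so that $Q\Gamma=C$. Let $\pi_i\in\{-1,1\}$ encode the folds. Then

$$(Q_a-Q)_{jl}=\pm\frac1n\sum_i\pi_iG_{il}(G\Gamma)_{ij}+\frac2n\sum_{i\in I_a}G_{il}\epsilon_{ij}.$$

By the Cauchy–Schwarz and Minkowski inequalities,

$$\sum_iG_{il}^2(G\Gamma)_{ij}^2\le\|G^l\|_4^2\|G\Gamma_j\|_4^2\le nB^2M_1^2.$$

The first term is therefore sub-Gaussian with variance proxy $B^2M_1^2/n$. Given the folds, the second has variance proxy $4\sigma_{\max}^2/n$. A union bound over these $3pq$ sums shows that, with probability at least $1-\delta/2$,

$$\|Q_a-Q\|_{\max}\le\tau\qquad(a=1,2). \tag{11}$$

Given the folds and the observations in $I_a$, the vector $\omega_{ja}$ is fixed, while the $\eta_i$ with $i\notin I_a$ remain independent and sub-Gaussian. Hence

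$$\Big|\frac1n\sum_{i\notin I_a}(G_i^T\omega_{ja})\eta_i\Big|\le\frac{\nu\|G\omega_{ja}\|_2}{2\sqrt n} \tag{12}$$

fails with probability at most $2e^{-n\nu^2/(8\sigma^2)}=\delta/(4p)$. We work on the event, of probability at least $1-\delta$, where (11) and all instances of (12) hold.

*The value of (3).* Fix $j\in T$, and take $k,v$ from Lemma 2 with $u=\nu_\Phi$. Let $H_0=(C_0+2\mu L)_{TT}$. Define $x_T=H_0^{-1}k_T$, with $x=0$ off $T$. Since $H_0^{-1}$ is symmetric, its column-sum norm equals $\Phi$ and its spectral norm is at most $\Phi$. In particular, $\|x\|_1\le4\Phi$.

Consider $\omega=\Gamma x$ and $v'=v+2\mu x$. We have $\|\omega\|_1\le4\Phi M_1$ and

$$(Q_a\omega+Lv'-e_j)_T=\{(Q_a-Q)\omega+(C-C_0)x\}_T .$$

The left side of the constraint in (3) is thus at most $4\Phi(d+3M_1\tau)\le\gamma/s$, so $(\omega,v')$ is feasible. Because $L$ is nonnegative definite and $16s\Phi d\le1$,

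$$\|G\omega\|_2^2/n=x^TCx\le k_T^TH_0^{-1}k_T+16\Phi^2d\le\Phi(\|k\|_2^2+1/s).$$

Together with (9), this yields

$$c_j\le\nu_\Phi(\|k\|_2+s^{-1/2})+C_L\|v\|_1+8\Phi\mu C_L\le E_j. \tag{13}$$

*The preliminary estimate.* By (12) and $\|L\beta\|_\infty\le C_L$, we have $|U_j(\beta)|\le c_j$. Thus $\beta$ is feasible in Step 2. The vector $\Delta=\bar b-\beta$ is supported in $T$, and $\|\bar b\|_1\le\|\beta\|_1$ implies

$$\|\Delta\|_1\le2\|\Delta_S\|_1\le2s\|\Delta\|_\infty.$$

By the definition of $U_j$,

$$U_j(\bar b)=U_j(\beta)-\Delta_j-R_j^T\Delta,\qquad R_j=\frac12\sum_{a=1}^2(Q_{3-a}\omega_{ja}+Lv_{ja})-e_j. \tag{14}$$

Since $\|Q_1-Q_2\|_{\max}\le2\tau$, the constraint in (3) gives $\|(R_j)_T\|_\infty\le\gamma/s$. Hence $|R_j^T\Delta|\le2\gamma\|\Delta\|_\infty$. Equation (14) now gives $\|\Delta\|_\infty\le2c_*+\|\Delta\|_\infty/2$, so $\|\Delta\|_\infty\le4c_*$.

*Thresholding.* Using (14) again,

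$$|z_j-\beta_j|=|U_j(\beta)-R_j^T\Delta|\le c_j+8\gamma c_*=t_j.$$

The value $\tilde\beta_j$ is the point of $[z_j-t_j,z_j+t_j]$ closest to zero, and this interval contains $\beta_j$. Therefore $\tilde\beta_j$ lies between $0$ and $\beta_j$, and $|\tilde\beta_j-\beta_j|\le2t_j$. With (13), this proves (5).

If $\psi(\nu_\Phi)\ge\nu_\Phi/\sqrt s$, then (6) follows because the right side of (5) is at most $6\max_{h\in T}E_h$.

Otherwise, we must have $\|\beta\|_2\le\nu_\Phi$. If not, $\nu_\Phi\beta/\|\beta\|_2$ would belong to $\mathcal B$ and have a coordinate of absolute value at least $\nu_\Phi/\sqrt s$, a contradiction. Hence $\|\tilde\beta-\beta\|_\infty\le\|\beta\|_\infty\le\psi(\nu_\Phi)$, and (6) holds again. ∎

### A.3 | Proof of Theorem 2

(a) With probability at least $1-\delta$, we have $\|G^T\eta\|_\infty/n\le\sigma\ell_n$ and $\|G^T\epsilon^j\|_\infty/n\le\lambda_j/2$ for all $j$. Work on this event.

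Comparing the first-stage criterion at $\hat\Gamma_j$ and $\Gamma_j$ gives $\|\hat\Gamma_j\|_1\le\|\Gamma_j\|_1+\|\hat\Gamma_j-\Gamma_j\|_1/2$. Thus $\|\hat\Gamma\|_1\le3M_1$. The first-stage optimality conditions give

$$\|G^T(X-\hat X)\|_{\max}/n\le\lambda,\qquad\|G^TG(\hat\Gamma-\Gamma)\|_{\max}/n\le3\lambda/2.$$

Put $\hat H=\hat X^T\hat X/n+2\mu_2L$. The identity

$$n(\hat H-H)=\hat\Gamma^TG^TG(\hat\Gamma-\Gamma)+(\hat\Gamma-\Gamma)^TG^TG\Gamma$$

yields $\|\hat H-H\|_{\max}\le6M_1\lambda$. Since $Y-\hat X\beta=\eta+(X-\hat X)\beta$, the score $\xi=\hat X^T(Y-\hat X\beta)/n-2\mu_2L\beta$ satisfies

$$\|\xi\|_\infty\le3M_1(\sigma\ell_n+M_2\lambda)+2\mu_2C_L\le\alpha\mu_1/2-24M_1M_2\lambda .$$

We now use a primal–dual witness (Wainwright, 2009). Let $b$ be any minimizer of (2) among vectors supported in $S$, and put $\Delta=b-\beta$. Comparing the criterion at $b$ and $\beta$ gives $\mu_1\|b\|_1\le\mu_1\|\beta\|_1+\xi^T\Delta$. Since $\|\xi\|_\infty\le\mu_1/2$, it follows that $\|b\|_1\le3M_2$ and $\|\Delta\|_1\le4M_2$. Consequently,

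$$\zeta=\xi-(\hat H-H)\Delta\quad\text{satisfies}\quad\|\zeta\|_\infty\le\alpha\mu_1/2.$$

The negative gradient of the smooth part of (2) at $b$ is $g=\zeta-H\Delta$. Restricted optimality gives $\|g_S\|_\infty\le\mu_1$. From $\Delta_S=H_{SS}^{-1}(\zeta_S-g_S)$ and (C2), we obtain $\|\Delta\|_\infty\le3\phi\mu_1/2$ and

$$\|g_{S^c}\|_\infty\le\{\alpha/2+(1-\alpha)(1+\alpha/2)\}\mu_1=(1-\alpha^2/2)\mu_1<\mu_1.$$

Thus $b$ is a global minimizer. Any two global minimizers differ by a null vector of $\hat H$, so they have the same $g$. Every global minimizer therefore vanishes off $S$. It is then a restricted minimizer and obeys the same bound.

(b) On the event in (a), $T=S$. Before the replacement of zeros, the refit therefore equals the estimator computed with the nonrandom set $S$. Condition (C3) holds for that set with $C_0=C$, $\mu=\mu_2$ and $\Phi=\phi$. Theorem 1 and a union bound give the stated error bound.

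For $j\in S$, we have $|\hat\beta_j-\beta_j|<|\beta_j|$, so $\hat\beta_j/2$ lies strictly between $0$ and $\beta_j$. The replacement restores any missing sign without increasing the error. ∎

### A.4 | Proofs of Theorem 3 and Corollary 1

Let $x\in\mathcal B$ attain $\psi_j(\nu_0)$. The law of $X$ is the same under $\beta=0$ and $\beta=x$. Given $X$, the two laws of $Y$ are Gaussian with covariance $\sigma_*^2I$ and means differing by $Xx$. Therefore

$$\operatorname{KL}(P_0,P_x)=\frac{n\,x^T(C+\Sigma_{11})x}{2\sigma_*^2}\le\frac12\log\frac1{4\delta}.$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\operatorname{KL}(P,P')}$ for any two laws and any event $\mathcal E$. Here it gives

$$P_0(\mathcal E)+P_x(\mathcal E^c)\ge\sqrt\delta>2\delta.$$

Taking $\mathcal E=\{b_j\ge x_j/2\}$ proves (a). Taking $\mathcal E$ to be the event that $j$ is selected proves (b). Independent randomization does not change the divergence, so randomized procedures are included.

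For the corollary, $\delta\le\min(1/8,p^{-c})$ implies

$$\log(8p/\delta)\le(2+1/c)\log(1/\delta)\le3(2+1/c)\log\{1/(4\delta)\}.$$

Hence $\nu_\Phi\le K\nu_0$. The bounds on $\mathcal R_\delta$ follow from (4), (6) and Theorem 3(a).

Finally, suppose $\psi_j(\nu_\Phi)\ge(\gamma+s^{-1/2})\nu_\Phi$. Then $E_j\le10\psi_j(\nu_\Phi)$ and $\gamma\max_hE_h\le10\gamma\nu_\Phi\le10\psi_j(\nu_\Phi)$. The right side of (5) is therefore at most $180\psi_j(\nu_\Phi)\le180K\psi_j(\nu_0)$. ∎
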